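\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{ass}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Gall}{\mathcal G_{\rm all}}
\newcommand{\Gsm}{\mathcal G_{\rm sm}}
\newcommand{\Gpos}{\mathcal G_{\rm pos}}
\setlist[enumerate]{label=(\alph*)}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{\textbf{Smoothness Thresholds for Learning Capacity-Constrained Dose Rules in a Varying Coefficient Model}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sengupta and Imai (2026) show that, in a varying coefficient outcome model, the value of a fixed deterministic dose rule is estimable at the root-$n$ rate if the doses it assigns have a bounded density. We study how far this guarantee extends to the class of all $r$-H\"older rules of $k\ge2$ covariates that obey such a bound, both for simultaneous evaluation and for regret. We assume a known smooth basis, $s$-H\"older coefficients with $s>1/2$, strong positivity, sub-Gaussian errors, and the entropy condition $r>k/\{2\min(s,1)\}$. If the covariate distribution is unrestricted, the minimax rate is $n^{-s/\{2s+\min(k/r,1)\}}$, which is never root-$n$. If the covariates have a $k$-H\"older density, the rate is $n^{-s/(2s+1)}$ for $r<k$, is $n^{-(s+1-k/r)/(2s+1)}$ up to logarithms for $k\le r\le 2k$, and is $n^{-1/2}$ for $r>2k$. If the density is also bounded away from zero, the root-$n$ rate is attainable for $r>2k-2$ and unattainable for $r<2k-2$. With two uniform covariates and Lipschitz coefficients, the rate jumps from $n^{-1/3}$ to $n^{-1/2}$ as $r$ crosses $2$. The upper bounds rest on a theorem of Sard type, by which a bounded dose density is automatically fractionally smooth when $r>k$ and the covariate density is smooth.
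\end{abstract}

\section{Introduction}

Dose rules are rarely evaluated one at a time. An analyst who must allocate training hours or drug doses compares many candidates on the same data and adopts the one that looks best. This practice needs an error bound that holds for all candidates at once.

Sengupta and Imai (2026) develop a balancing estimator for the model
\[
\E[Y(a)\mid X=x]=\phi(x)^\top\beta(a),
\]
where $\phi$ is a known finite basis and $\beta$ is an unknown function of the dose. Their Theorem 3.2 has a notable consequence. The value of a fixed \emph{deterministic} rule $\pi$ can be estimated at the root-$n$ rate, provided that $\beta$ is regular enough and $\pi(X)$ has a bounded density (their Assumption 3.4(c)). The second condition is a capacity constraint: no narrow range of doses may receive a large share of the population.

We ask whether this rate survives a search over a nonparametric class of rules. The class consists of all $r$-H\"older rules on $[0,1]^k$ that obey a given capacity constraint, so each of its members is covered by their theorem. If $\beta$ were known and Lipschitz, the familiar condition $r>k/2$ would give a uniform root-$n$ bound. We show that much more is needed when $\beta$ is unknown, and that the requirement depends on the covariate distribution. Table~\ref{tab} summarizes the results for Lipschitz $\beta$.

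\begin{table}[h]
\centering
\begin{tabular}{lccc}
\hline
Covariate distribution & Rate for $r<k$ & Intermediate rate & Root-$n$ threshold\\
\hline
Unrestricted & $n^{-1/3}$ & $n^{-r/(2r+k)}$ & none\\
Smooth density & $n^{-1/3}$ & $n^{-(2-k/r)/3}$, up to logs & $r=2k$\\
Smooth, bounded below & $n^{-1/3}$ & bounds only & $r=2k-2$\\
\hline
\end{tabular}
\caption{Minimax rates for simultaneous evaluation and for regret, under the assumptions of Section~\ref{sec:setup} with Lipschitz $\beta$, $k\ge2$ and $r>k/2$. The root-$n$ rate is attainable above the threshold and unattainable below it.}
\label{tab}
\end{table}

The first row shows that the root-$n$ guarantee cannot be made uniform without a further assumption, however smooth the rules are. The other rows show that a smooth covariate density is such an assumption. Its effect comes from the geometry of critical values. A rule is hard to evaluate when its dose density has many narrow peaks, and a smooth covariate density allows such peaks only where the rule is nearly flat. For $r>k$, quantitative forms of Sard's theorem limit their number. For $r<k$, staircase functions of Whitney's type evade the limit.

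\subsection*{Related literature}

For a binary treatment, root-$n$ regret bounds over classes of limited complexity are given by Kitagawa and Tetenov (2018) and Athey and Wager (2021). For a continuous treatment, nonparametric methods smooth over the dose and converge more slowly (Chen et al., 2016; Kallus and Zhou, 2018; Ai et al., 2024). In a nonparametric model the value of a deterministic rule is an integral over a hypersurface, and such integrals are not root-$n$ estimable (Chen and Gao, 2025). Kim and Wang (2026) prove lower bounds for choosing one dose for everyone.

Two other routes lead to root-$n$ regret. Demirer et al.\ (2019) take the outcome to be linear in known functions of the dose. Krishnamurthy et al.\ (2020) compete, in a bandit setting, with rules that have been randomized by a kernel. Here the dependence on the dose is nonparametric, the rules are deterministic, and only the marginal dose density is bounded. The closest result is that of Sengupta and Imai (2026), which concerns one rule at a time. We know of no earlier minimax rates over classes of rules in their model.

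Our proofs borrow several ideas from analysis. Whitney (1935) showed that the theorem of Morse (1939) and Sard (1942) can fail for $r<k$, and Grinberg (1985) gave a simple example by adding one-dimensional staircases. Yomdin (1983) used local polynomial approximation to cover the critical values of an $r$-H\"older function by $O(h^{-k/r})$ intervals of length $h$. Basu et al.\ (2021) used o-minimality to bound oscillatory integrals by the measure of the largest level band, and Lemma~\ref{lem:poly} is their argument in the form we need. Bogachev et al.\ (2018) study fractional smoothness of the distributions of polynomials. Theorem~\ref{thm:reg} concerns functions of finite smoothness, and uses boundedness of the density in place of a nondegeneracy condition.

\section{The proposed methodology}

We first define the two risks and then describe the estimator behind our upper bounds.

\subsection{Set up}
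\label{sec:setup}

We observe $n$ independent copies of $(X,A,Y)$, with covariates $X\in[0,1]^k$, dose $A\in[0,1]$ and outcome $Y=Y(A)$. For $u>0$, the norm $\|\cdot\|_{C^u}$ bounds all derivatives of order less than $u$, and the $(u-\lceil u\rceil+1)$-H\"older constants of those of order $\lceil u\rceil-1$. Thus $u=1$ is the Lipschitz case. Throughout, we fix
\begin{equation}
\label{eq:indices}
k\ge2,\qquad s>\tfrac12,\qquad t\ge k,\qquad r>\frac{k}{2\bar s},\qquad\text{where }\bar s=\min(s,1).
\end{equation}
The known basis $\phi:[0,1]^k\to\R^p$ is infinitely differentiable, has linearly independent coordinates, and includes the intercept $\phi_1=1$. We also fix a constant $L$ that is sufficiently large in terms of $(k,r,s,t,\phi)$. Constants $c,C$, and those implicit in $\asymp$, may depend on these quantities and on $L$. Rate statements refer to all sufficiently large $n$.

\begin{ass}[Outcome model]
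\label{ass:model}
We have $\E[Y(a)\mid X]=\phi(X)^\top\beta(a)$ with $\|\beta\|_{C^s}\le L$. Given $(X,A)$, the error $\epsilon=Y-\phi(X)^\top\beta(A)$ is sub-Gaussian with parameter $L$.
\end{ass}

\begin{ass}[Unconfoundedness and strong positivity]
\label{ass:pos}
The potential outcomes are independent of $A$ given $X$. The conditional density of $A$ given $X$ lies between $1/L$ and $L$.
\end{ass}

The propensity score is unknown and need not be continuous. The restriction $s>1/2$ is the one under which the rate conditions of Sengupta and Imai (2026) can be met over a H\"older ball.

\begin{defn}[Admissible rules]
For a covariate distribution $G$, let $\Pi(G)$ be the set of $\pi:[0,1]^k\to[0,1]$ with $\|\pi\|_{C^r}\le L$ and
\begin{equation}
\label{eq:cap}
G\{x:\pi(x)\in B\}\le L|B|\quad\text{for every Borel set }B.
\end{equation}
\end{defn}

Let $q_\pi:\R\to\R^p$ be the density of the measure $B\mapsto\E[\phi(X)\mathbb I\{\pi(X)\in B\}]$. It is bounded by \eqref{eq:cap}, and its first coordinate is the dose density. The value of $\pi$ is
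\[
\mu(\pi)=\E[\phi(X)^\top\beta(\pi(X))]=\langle q_\pi,\beta\rangle,
\]
where the inner product is that of $L^2([0,1];\R^p)$.

\begin{defn}[Covariate classes]
The class $\Gall$ consists of all $G$ with $\int\phi\phi^\top dG\succeq I/L$ and $\Pi(G)\neq\emptyset$. The class $\Gsm\subset\Gall$ consists of those with a density $g$ on $[0,1]^k$ satisfying $\|g\|_{C^t}\le L$. The class $\Gpos\subset\Gsm$ consists of those with $g\ge1/L$.
\end{defn}

\begin{defn}[Minimax risks]
Let $\mathcal P(G)$ be the set of data distributions that satisfy Assumptions~\ref{ass:model} and~\ref{ass:pos} with $X\sim G$. The evaluation risk and the regret are
\begin{align*}
\mathcal E_n(\mathcal G)&=\inf_{\hat\mu}\ \sup_{G\in\mathcal G}\ \sup_{\mathcal P(G)}\ \E\sup_{\pi\in\Pi(G)}|\hat\mu(\pi)-\mu(\pi)|,\\
\mathcal R_n(\mathcal G)&=\sup_{G\in\mathcal G}\ \inf_{\hat\pi}\ \sup_{\mathcal P(G)}\ \E\Big[\sup_{\pi\in\Pi(G)}\mu(\pi)-\mu(\hat\pi)\Big],
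\end{align*}
where $\hat\pi$ ranges over data-dependent elements of $\Pi(G)$.
\end{defn}

The evaluator does not know $G$. The learner does, since it must know which rules are feasible. Maximizing $\hat\mu$ over $\Pi(G)$ shows that $\mathcal R_n\le2\mathcal E_n$. We prove upper bounds for $\mathcal E_n$ and lower bounds for $\mathcal R_n$, and write $\mathcal M_n$ for either risk.

\subsection{A smoothed balancing estimator}
\label{sec:est}

Split the sample into halves. Fix $\gamma\in(1/(2\bar s),1)$ and divide $[0,1]$ into $m_n=\lceil n^\gamma\rceil$ equal bins. Using the first half, regress $Y$ on $\phi(X)$ in each bin. Let $\hat\beta$ be the resulting step function, set to zero on any bin with a singular Gram matrix.

Let $K_j$, $j\ge j_0$, be the nested orthogonal projections of a sufficiently regular wavelet system on $[0,1]$ (Cohen et al., 1993). The range of $K_j$ contains the polynomials of degree at most $\lceil s\rceil$. It has an orthonormal basis of $2^j$ functions $\varphi_{ji}$, supported on intervals of length at most $C2^{-j}$ with bounded overlap, and $\|\varphi_{ji}^{(l)}\|_\infty\le C2^{j(l+1/2)}$ for $l\le\lceil s\rceil$. For a resolution $h=2^{-J}$, define
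\begin{equation}
\label{eq:est}
\hat\mu(\pi)=\Prob_n\big[\phi(X)^\top(K_J\hat\beta)(\pi(X))\big],
\end{equation}
where $\Prob_n$ averages over the second half. We truncate $\hat\mu$ at a constant that bounds $|\mu|$.

Apart from the sample splitting, the placement of the bins and the absence of a ridge penalty, this is the estimator of Sengupta and Imai (2026) in its regression form. Its counterfactual weight is the signed kernel $K_J(a,\pi(x))$. The narrow bins remove confounding, and the projection controls the error of searching over many rules. We take $h\asymp n^{-1/\{2s+\min(k/r,1)\}}$ for $\Gall$, and $h\asymp n^{-1/(2s+1)}$ for the other two classes.

\section{Minimax rates}
\label{sec:rates}

All results in this section are under the conditions of Section~\ref{sec:setup}. Every upper bound is attained by \eqref{eq:est}. Every lower bound holds already in an experiment with a uniformly randomized dose and standard normal errors.

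\subsection{Unrestricted covariates}

\begin{theorem}[No uniform root-$n$ rate]
\label{thm:all}
We have $\mathcal M_n(\Gall)\asymp n^{-s/\{2s+\min(k/r,1)\}}$.
\end{theorem}

For $r\le k$, this is the usual rate for estimating $\beta$ at a single dose. For $r>k$ the rate improves, but it remains polynomially slower than $n^{-1/2}$. The lower bound uses covariate distributions concentrated on thin slabs. This suggests asking what smoothness of the covariate density can achieve.

\subsection{Smooth covariate densities}

\begin{theorem}[Threshold at $2k$]
\label{thm:sm}
The following hold.
\begin{enumerate}
\item If $r<k$, then $\mathcal M_n(\Gsm)\asymp n^{-s/(2s+1)}$.
\item If $k\le r\le2k$, let $\rho=(s+1-k/r)/(2s+1)$. Then
\[
c\,n^{-\rho}(\log n)^{-2k-2}\le\mathcal M_n(\Gsm)\le C\,n^{-\rho}(\log n)^{\mathbb I\{r=2k\}}.
\]
\item If $r>2k$, then $\mathcal M_n(\Gsm)\asymp n^{-1/2}$.
\end{enumerate}
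\end{theorem}

Part (c) extends the root-$n$ guarantee to a nonparametric class of deterministic rules, with no condition on the dose-response beyond $s>1/2$. The threshold $2k$ is four times the classical entropy threshold. It does not depend on $s$ or on $t\ge k$, so further derivatives of $\beta$ or $g$ do not lower it.

\subsection{Densities bounded away from zero}

The least favorable densities in Theorem~\ref{thm:sm}(b) depend on $n$ and are small on part of the cube. Excluding such densities moves the threshold.

\begin{theorem}[Threshold at $2k-2$]
\label{thm:pos}
The following hold, and they remain true if $\Gpos$ is replaced by the uniform distribution alone.
\begin{enumerate}
\item If $r<k$, then $\mathcal M_n(\Gpos)\asymp n^{-s/(2s+1)}$.
\item If $r>2k-2$, then $\mathcal M_n(\Gpos)\asymp n^{-1/2}$.
\item If $r<2k-2$, then $\mathcal M_n(\Gpos)\ge c\,n^{-1/2}\log n$.
\item If $k<r\le2k-2$, then $\mathcal M_n(\Gpos)\le C_\varepsilon\, n^{-\{s+1-(k-1)/r\}/(2s+1)+\varepsilon}$ for every $\varepsilon>0$.
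\end{enumerate}
\end{theorem}

Parts (a), (b) and (d) show that the minimax exponent jumps at $r=k$. When $k=2$, the theorem gives the exact rate for every $r\ne2$ allowed by \eqref{eq:indices}. When $k\ge3$, it locates the root-$n$ threshold but does not determine the rate for $k\le r\le2k-2$.

\section{Regularity of the dose density}

The capacity constraint says only that $q_\pi$ is bounded. The improved rates in Theorems~\ref{thm:sm} and~\ref{thm:pos} hold because boundedness forces smoothness.

\begin{theorem}[A bounded dose density is fractionally smooth]
\label{thm:reg}
Let $k<r\le k+t$. The bound
\begin{equation}
\label{eq:mod}
\int_\R\|q_\pi(a+h)-q_\pi(a)\|\,da\le Ch^\omega,\qquad 0<h\le1,\quad\pi\in\Pi(G),
\end{equation}
holds
\begin{enumerate}
\item uniformly over $G\in\Gsm$, with $\omega=1-k/r$;
\item uniformly over $G\in\Gpos$, with any $0<\omega<1-(k-1)/r$ and $C$ depending on $\omega$.
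\end{enumerate}
Here $L$ need not be large.
\end{theorem}

No lower bound on the gradient of $\pi$ is assumed. Informally, $\pi$ is within $h$ of a polynomial on each of $h^{-k/r}$ cubes, and the density induced by a polynomial has boundedly many peaks. The capacity constraint limits the mass of a peak of width $h$ to $O(h)$, which suggests the total $h^{1-k/r}$. If $g$ is bounded below, $\pi$ cannot be flat on a whole cube, and only about $h^{-(k-1)/r}$ cubes matter.

\section{Conclusion}

In the model of Sengupta and Imai (2026), a capacity constraint makes each deterministic rule root-$n$ estimable. We have shown that it does not by itself make a H\"older class of such rules root-$n$ learnable. With a smooth covariate density it does so above the smoothness $2k$, or above $2k-2$ if the density is bounded below, and neither threshold can be lowered.

Some questions remain open. We have not determined the logarithmic factor in Theorem~\ref{thm:sm}(b), the rate over $\Gpos$ for $k\le r\le2k-2$, or whether the root-$n$ rate is attained at either threshold. We also do not treat densities of smoothness between $0$ and $k$, multidimensional doses, or the computation of the maximizing rule.

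\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\small
\item Ai, C., Fang, Y. and Xie, H. (2024). Data-driven policy learning for continuous treatments. arXiv:2402.02535.
\item Athey, S. and Wager, S. (2021). Policy learning with observational data. \emph{Econometrica} 89.
\item Basu, S., Guo, S., Zhang, R. and Zorin-Kranich, P. (2021). A stationary set method for estimating oscillatory integrals. arXiv preprint.
\item Bogachev, V., Kosov, E. and Zelenov, G. (2018). Fractional smoothness of distributions of polynomials and a fractional analog of the Hardy--Landau--Littlewood inequality. \emph{Trans. Amer. Math. Soc.} 370.
\item Chen, G., Zeng, D. and Kosorok, M. (2016). Personalized dose finding using outcome weighted learning. \emph{J. Amer. Statist. Assoc.} 111.
\item Chen, X. and Gao, W. Y. (2025). Thin sets are not equally thin: minimax learning of submanifold integrals. arXiv:2507.12673.
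\item Cohen, A., Daubechies, I. and Vial, P. (1993). Wavelets on the interval and fast wavelet transforms. \emph{Appl. Comput. Harmon. Anal.} 1.
\item Comte, G., Lion, J.-M. and Rolin, J.-P. (2000). Nature log-analytique du volume des sous-analytiques. \emph{Illinois J. Math.} 44.
\item Demirer, M., Syrgkanis, V., Lewis, G. and Chernozhukov, V. (2019). Semi-parametric efficient policy learning with continuous actions. \emph{NeurIPS}.
\item van den Dries, L. and Miller, C. (1994). On the real exponential field with restricted analytic functions. \emph{Israel J. Math.} 85.
\item Grinberg, E. (1985). On the smoothness hypothesis in Sard's theorem. \emph{Amer. Math. Monthly} 92.
\item Kallus, N. and Zhou, A. (2018). Policy evaluation and optimization with continuous treatments. \emph{AISTATS}.
\item Kim, S.-J. and Wang, K. (2026). Estimating continuous treatment effects with two-stage kernel ridge regression. arXiv:2604.13410.
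\item Kitagawa, T. and Tetenov, A. (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. \emph{Econometrica} 86.
\item Krishnamurthy, A., Langford, J., Slivkins, A. and Zhang, C. (2020). Contextual bandits with continuous actions: smoothing, zooming, and adapting. \emph{J. Mach. Learn. Res.} 21.
\item Morse, A. P. (1939). The behavior of a function on its critical set. \emph{Ann. of Math.} 40.
\item Sard, A. (1942). The measure of the critical values of differentiable maps. \emph{Bull. Amer. Math. Soc.} 48.
\item Sengupta, S. and Imai, K. (2026). Balancing covariates for continuous treatments by exploiting continuity. arXiv:2610.41186.
\item van der Vaart, A. and Wellner, J. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Whitney, H. (1935). A function not constant on a connected set of critical points. \emph{Duke Math. J.} 1.
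\item Wongkew, R. (1993). Volumes of tubular neighbourhoods of real algebraic varieties. \emph{Pacific J. Math.} 159.
\item Yomdin, Y. (1983). The geometry of critical and near-critical values of differentiable mappings. \emph{Math. Ann.} 264.
\end{list}

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:reg}}

Fix a coordinate $l$, put $v=\phi_lg$, and let $q$ be the $l$th coordinate of $q_\pi$. Call $\Psi:\R\to\R$ an \emph{$h$-test function} if it is twice continuously differentiable and $\|\Psi^{(i)}\|_\infty\le h^{1-i}$ for $i=0,1,2$. We use two lemmas, which are proved after the theorem.

\begin{lemma}
\label{lem:poly}
Let $P,R$ be polynomials of degree at most $D$ on a cube $Q\subset\R^k$. For $h>0$, put $\lambda=\sup_I\int_{Q\cap P^{-1}(I)}|R|$, where $I$ ranges over intervals of length $h$. For every continuously differentiable $\Psi$,
\[
\Big|\int_Q\Psi'(P)R\Big|\le C_{k,D}\,\lambda\,\big(\|\Psi'\|_\infty+\|\Psi\|_\infty/h\big).
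\]
\end{lemma}

\begin{lemma}
\label{lem:local}
Let $k<r\le k+t$, $G\in\Gsm$ and $\pi\in\Pi(G)$. If $Q\subset[0,1]^k$ is a cube of side at most $h^{1/r}$ and $\Psi$ is an $h$-test function, then $|\int_Q\Psi'(\pi)v|\le Ch$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
It suffices to show, for all $h\le1$ and all $h$-test functions, that
\begin{equation}
\label{eq:test}
\Big|\int_\R\Psi'q\Big|=\Big|\int_{[0,1]^k}\Psi'(\pi)v\Big|\le Ch^\omega.
\end{equation}
Indeed, let $\vartheta$ be smooth and compactly supported with integral zero, and write $\vartheta_h=h^{-1}\vartheta(\cdot/h)$. The antiderivative of $\vartheta$ has compact support. So for $\|u\|_\infty\le1$ we have $\int u\,(\vartheta_h*q)=\int\Psi'q$, where $\Psi$ is a bounded multiple of an $h$-test function. Hence \eqref{eq:test} gives $\|\vartheta_h*q\|_1\le C_\vartheta h^\omega$.

Now take a mollifier $\varrho$. Applying this bound to $\varrho_{h/2}-\varrho_h$ at the scales $h,h/2,\dots$ and summing gives $\|q-\varrho_h*q\|_1\le Ch^\omega$. Applying it to $\varrho_h(\cdot+h)-\varrho_h$ then yields \eqref{eq:mod}.

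\emph{Part (a).} Divide $[0,1]^k$ into $O(h^{-k/r})$ cubes of side at most $h^{1/r}$ and apply Lemma~\ref{lem:local} to each.

\emph{Part (b).} By Wongkew (1993), the points of a fixed ball within distance $u\le1$ of the zero set of a nonzero polynomial of bounded degree have volume $O(u)$. So if a cube is divided into $M^k$ equal closed subcubes, the zero set of a nonzero polynomial $f$ of degree less than $r$ meets at most $C_0M^{k-1}$ of them. Here $C_0$ is an integer depending only on $k$ and $r$.

Fix $M>C_0$. The $(C_0M^{k-1}+1)$th smallest of the minima of $|f|$ over the subcubes is positive and continuous in $f$. By compactness there is $\eta_M>0$ such that $|f|\ge\eta_M\max|f|$ on all but $C_0M^{k-1}$ subcubes.

Let $Q$ be a cube of side $\ell$, and let $P$ be the Taylor polynomial of $\pi$ of degree $\lceil r\rceil-1$ at its center. Since $r>2$, the derivatives of $\pi-P$ of order $i\le2$ are $O(\ell^{r-i})$ on $Q$. By \eqref{eq:cap} and $g\ge1/L$, the oscillation of $\pi$ on $Q$ is at least $\ell^k/L^2$. Choose $i$ to maximize $\Lambda=\max_Q|\partial_iP|$. Since $r>k$, there is $\ell_M>0$ such that, whenever $\ell\le\ell_M$,
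\[
\Lambda\ge c\ell^{k-1},\qquad|\partial_i^2\pi|\le C\Lambda/\ell\ \text{ on }Q,
\]
and $|\partial_i\pi|\ge\eta_M\Lambda/2$ on all but $C_0M^{k-1}$ subcubes of $Q$. Call a subcube $Q'$ with this last property regular. Write $\Psi'(\pi)=\partial_i\{\Psi(\pi)\}/\partial_i\pi$ and integrate by parts in $x_i$. The boundary and interior terms together give
\[
\Big|\int_{Q'}\Psi'(\pi)v\Big|\le C_M\,h\,\ell^{k-1}/\Lambda\le C_Mh.
\]

Start from a fixed partition of $[0,1]^k$ into cubes of side at most $\ell_M$. Subdivide each cube, keep the regular subcubes, and repeat on the others until their side is at most $h^{1/r}$. Every cube of the final partition contributes at most $C_Mh$, by the last display or by Lemma~\ref{lem:local}. There are at most $1+\log(1/h)/(r\log M)$ rounds, so the partition has at most $C_Mh^{-(k-1+\log C_0/\log M)/r}$ cubes. Taking $M$ large proves \eqref{eq:test}.
\end{proof}

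\begin{proof}[Proof of Lemma~\ref{lem:poly}]
The claim is immediate for constant $P$. Otherwise the image of $R\,dx$ under $P$ has a density $f$, and $\int_I|f|\le\lambda$ whenever $|I|=h$.

We use two known results. The volumes of the members of a semialgebraic family of bounded sets form a function definable in the structure $\R_{\rm an,exp}$ (Comte et al., 2000). This structure is o-minimal (van den Dries and Miller, 1994). Now $\int_{Q\cap\{P\le a\}}R$ is a difference of two such volumes. So it is definable jointly in $a$, $Q$ and the coefficients of $P$ and $R$, and so is its derivative $f$. By the monotonicity theorem for definable families, at most $C_{k,D}$ points cut $P(Q)$ into intervals on which $f$ is monotone and of constant sign.

In one such interval, the parts within $h$ of the endpoints contribute at most $2\lambda\|\Psi'\|_\infty$ to $\int\Psi'f$. On the rest, monotonicity gives $|f|\le\lambda/h$, and integration by parts bounds the contribution by $3\lambda\|\Psi\|_\infty/h$.
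\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Let $\ell$ be the side of $Q$, and let $R$ be a Taylor polynomial of $v$ with $\int_Q|v-R|\le C\ell^{k+t}\le Ch$. It suffices to bound $\int_Q\Psi'(\pi)R$. If $Q'\subset Q$ and $|P-\pi|\le Ch$ on $Q'$, then \eqref{eq:cap} gives
\begin{equation}
\label{eq:band}
\int_{Q'\cap P^{-1}(I)}|R|\le Ch\qquad\text{for every interval $I$ of length }h.
\end{equation}

Let $P_j$ be the piecewise Taylor approximation of $\pi$ on the $2^{jk}$ dyadic subcubes of $Q$, so that $|P_j-\pi|\le C2^{-jr}h$. Lemma~\ref{lem:poly} and \eqref{eq:band} give $|\int_Q\Psi'(P_0)R|\le Ch$. On a subcube $Q'$ of generation $j+1$, put $\Delta=P_{j+1}-P_j$. Then
\[
\int_{Q'}\{\Psi'(P_{j+1})-\Psi'(P_j)\}R=\int_0^1\!\!\int_{Q'}\Psi''(P_j+u\Delta)\,\Delta R\,dx\,du.
\]
Apply Lemma~\ref{lem:poly} to the function $\Psi'$ and the polynomials $P_j+u\Delta$ and $\Delta R$. By \eqref{eq:band}, $\lambda\le C2^{-jr}h^2$, so the display is at most $C2^{-jr}h$ in absolute value. Since $P_j\to\pi$ uniformly and $r>k$,
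\[
\Big|\int_Q\Psi'(\pi)R\Big|\le Ch+Ch\sum_{j\ge0}2^{j(k-r)}\le Ch.\qedhere
\]
\end{proof}

\subsection{Proof of the upper bounds in Theorems~\ref{thm:all}--\ref{thm:pos}}

\begin{proof}
Suppose that \eqref{eq:mod} holds for some $\omega\in[0,1)$. It always holds for $\omega=0$. The properties of $K_j$ listed in Section~\ref{sec:est} imply
\begin{equation}
\label{eq:approx}
\|q_\pi-K_jq_\pi\|_1\le C2^{-j\omega},\qquad\|K_jq_\pi\|_\infty\le C,\qquad\|\beta-K_j\beta\|_\infty\le C2^{-js}.
\end{equation}
They also give $\|(K_j\beta)'\|_\infty\le C2^{j(1-\bar s)}$, so $K_j\beta$ is $\bar s$-H\"older uniformly in $j$.

\emph{Step 1: the bin-wise regressions.} By Bernstein's inequality and Assumption~\ref{ass:pos}, with probability at least $1-Cm_n\exp(-cn/m_n)$ every bin $B$ has at most $Cn/m_n$ observations and a Gram matrix $\Gamma_B\succeq c(n/m_n)I$. The complementary event is negligible because $\hat\mu$ is truncated. Condition on a first-half design in this event, and write $\hat\beta=\beta+b+Z$, where $Z$ is linear in the errors. Then $\|b\|_\infty\le Cm_n^{-\bar s}\le Cn^{-1/2}$.

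For $u\in L^2$, the squared coefficients of the errors in $\langle u,Z\rangle$ sum to
\[
\sum_B\Big(\int_Bu\Big)^\top\Gamma_B^{-1}\Big(\int_Bu\Big)\le C\|u\|_2^2/n.
\]
So $\langle u,Z\rangle$ is sub-Gaussian with parameter $C\|u\|_2/\sqrt n$. Expanding in the $\varphi_{ji}$ gives
\begin{equation}
\label{eq:Z}
\E\|K_jZ\|_2\le C\sqrt{2^j/n},\qquad\E\big\{\|K_jZ\|_\infty+2^{-j}\|(K_jZ)'\|_\infty\big\}\le C\sqrt{(j+1)2^j/n}.
\end{equation}
Before truncation, the error $\hat\mu(\pi)-\mu(\pi)$ equals
\begin{equation}
\label{eq:decomp}
(\Prob_n-G)\big[\phi^\top(K_J\hat\beta)\circ\pi\big]+\langle K_Jq_\pi,Z\rangle+\langle K_Jq_\pi,b\rangle-\langle q_\pi-K_Jq_\pi,\beta-K_J\beta\rangle.
\end{equation}
The last two terms are $O(n^{-1/2}+h^{s+\omega})$, uniformly in $\pi$.

For the first two we use chaining. The supremum-norm entropy of $\Pi(G)$ at radius $\delta$ is $O(\delta^{-k/r})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Let $\Delta$ be nondecreasing with $\Delta(2\delta)\le2\Delta(\delta)$. Suppose a continuous centered process $T$ has sub-Gaussian values with parameter $\Delta(1)$, and sub-Gaussian increments with parameter $\Delta(\|\pi-\pi'\|_\infty)$. Chaining along $2^{-j}$-nets gives
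\begin{equation}
\label{eq:chain}
\E\sup_{\pi\in\Pi(G)}|T(\pi)|\le C\sum_{j\ge0}2^{jk/(2r)}\Delta(2^{-j}).
\end{equation}

\emph{Step 2: the covariate term.} Let $\tau=\|K_J(b+Z)\|_\infty+h\|\{K_J(b+Z)\}'\|_\infty$. By \eqref{eq:Z}, $\E\tau\le C\sqrt{\log n/(nh)}$. Given the first half of the sample, Hoeffding's inequality lets us apply \eqref{eq:chain} to the first term of \eqref{eq:decomp}, with
\[
\Delta(\delta)=Cn^{-1/2}\{\delta^{\bar s}+\tau\min(1,\delta/h)\}.
\]
Since $k/(2r)<\bar s\le1$, the expected supremum is at most $Cn^{-1/2}\{1+h^{-k/(2r)}\E\tau\}$. If $h\asymp n^{-1/(2s+1)}$, then $\E\tau\le Ch^s\sqrt{\log n}$ and this bound is $O(n^{-1/2})$. If $h\asymp n^{-1/(2s+k/r)}$, then $\E\tau\to0$ and the bound is $O(n^{-1/2}h^{-k/(2r)})=O(h^s)$.

\emph{Step 3: the noise term.} Let $N_J=\sqrt n\,\E\sup_\pi|\langle K_Jq_\pi,Z\rangle|$. We claim that
\begin{align}
N_J&\le Ch^{-1/2},\label{eq:N1}\\
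N_J&\le C\sum_{j=0}^J\sqrt{j+1}\,2^{j(1/2-\omega)},\label{eq:N2}\\
N_J&\le C\sum_{j=0}^J2^{j(k/r-\omega)/2}\qquad\text{if }r>k.\label{eq:N3}
\end{align}
The first follows from Cauchy--Schwarz and \eqref{eq:Z}. For the second, let $D_j=K_{j+1}-K_j$. Then $|\langle D_jq_\pi,Z\rangle|\le\|D_jq_\pi\|_1\|K_{j+1}Z\|_\infty$, and we sum over $j$ using \eqref{eq:approx} and \eqref{eq:Z}.

For the third, let $u=q_\pi-q_{\pi'}$ and $\delta=\|\pi-\pi'\|_\infty$. We have
\[
K_ju(a)=\E\big[\phi(X)\{K_j(a,\pi(X))-K_j(a,\pi'(X))\}\big].
\]
The integrand is $O(4^j\delta)$, and by \eqref{eq:cap} it is nonzero with probability $O(2^{-j})$. Thus $\|K_ju\|_\infty\le C2^j\delta$. Using $\|\cdot\|_2^2\le\|\cdot\|_1\|\cdot\|_\infty$ and \eqref{eq:approx}, we get $\|D_ju\|_2^2\le C\delta2^{j(1-\omega)}$ and $\|u-K_ju\|_2^2\le C2^{-j\omega}$. Summing the first bound gives $\|K_ju\|_2^2\le C\delta2^{j(1-\omega)}$. Taking $2^{-j}\asymp\delta$ then gives $\|u\|_2^2\le C\delta^\omega$. Therefore
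\[
\|K_Ju\|_2^2\le C\min(\delta^\omega,\delta h^{\omega-1}).
\]
Insert this in \eqref{eq:chain}. The terms with $j>J$ decay geometrically because $r>k$, which proves \eqref{eq:N3}.

\emph{Step 4: the rates.} It remains to evaluate $h^{s+\omega}+N_J/\sqrt n$.
\begin{itemize}
\item If $r\le k$, take $\omega=0$ and use \eqref{eq:N1}. The result is $O(n^{-s/(2s+1)})$ for all three classes.
\item For $\Gall$ and $r>k$, take $\omega=0$ and use \eqref{eq:N3}. The result is $O(n^{-s/(2s+k/r)})$.
\item For $\Gsm$ and $r>k$, apply Theorem~\ref{thm:reg}(a) with smoothness $\min(r,2k)$ to get $\omega=\min(1-k/r,1/2)$. By \eqref{eq:N3}, $N_J$ is $O(h^{1/2-k/r})$ for $r<2k$, is $O(\log n)$ for $r=2k$, and is $O(1)$ for $r>2k$. This gives the bounds in Theorem~\ref{thm:sm}.
\item For $\Gpos$ and $r>k$, apply Theorem~\ref{thm:reg}(b) with smoothness $\min(r,2k)$, and use \eqref{eq:N2}. If $r>2k-2$, we may take $\omega>1/2$ and obtain $O(n^{-1/2})$. Otherwise we obtain $O(h^{s+\omega}\sqrt{\log n})$ for every $\omega<1-(k-1)/r$.\qedhere
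\end{itemize}
\end{proof}

\subsection{Two lemmas for the lower bounds}

In all lower bounds, $A$ is uniform and independent of $X$, and $Y(a)=\beta_1(a)+\epsilon$ with an independent standard normal $\epsilon$. The other coordinates of $\beta$ vanish. The first lemma is a version of Assouad's argument.

\begin{lemma}
\label{lem:assouad}
Fix $G\in\mathcal G$, and let $\theta_1,\dots,\theta_N$ be independent uniform signs. Suppose that functions $\psi_1,\dots,\psi_N$ on $[0,1]$ and numbers $\delta,\nu>0$ satisfy $\|\psi_i\|_\infty\le1$, $\|\psi_i\|_1\le\nu$, $n\delta^2\nu\le1$, and $\|\delta\sum_i\theta_i\psi_i\|_{C^s}\le C_1$ for all signs. Suppose also that
\[
\Theta:=\E\sup_{\pi\in\Pi(G)}\sum_i\theta_i\int\psi_i(\pi)\,dG\ge c_1N\nu.
\]
Then $\mathcal R_n(\mathcal G)\ge c\,\delta\Theta$, where $c$ depends only on $c_1$, $C_1$ and $L$.
\end{lemma}

\begin{proof}
Use the prior $\beta_1=\kappa\delta\sum_i\theta_i\psi_i$ with $\kappa=\min\{L/C_1,c_1/(2L)\}$. The best value has expectation $\kappa\delta\Theta$. Changing one sign changes the data distribution by at most $2\kappa^2n\delta^2\nu\le2\kappa^2$ in Kullback--Leibler divergence. Conditioning on the other signs and using Pinsker's inequality gives $\E|\E(\theta_i\mid\text{data})|\le\kappa$. By \eqref{eq:cap}, $|\int\psi_i(\hat\pi)dG|\le L\nu$ for every learner. Hence $\E\mu(\hat\pi)\le\kappa^2\delta LN\nu\le\kappa\delta\Theta/2$.
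\end{proof}

The second lemma constructs staircases whose steps can be moved independently. Put $\sigma_j=2^{-j-2}(j+1)^{-2}$, so that $\sigma_j/8\le\sigma_{j+1}\le\sigma_j/2$. The interval of level $0$ is $[1/8,7/8]$. Each interval of level $j$ has two children, obtained by removing a central open gap of length $\sigma_{j+1}$. The total length removed is less than $1/8$. So the $2^j$ intervals of level $j$ have length between $2^{-j-1}$ and $2^{-j}$, and they are at least $\sigma_j$ apart.

Let $\mathcal Q_j$ be the set of the $2^{jd}$ products of $d$ intervals of level $j$. For an interval or cube $Q$ of level $j$, let $U_Q$ be its closed $\sigma_j/2$-neighborhood in the maximum norm. Put $\Omega_j=\bigcup_{Q\in\mathcal Q_j}U_Q$, so that $\Omega_0=[0,1]^d$.

For $Q\in\mathcal Q_j$, let $\chi_Q$ be a product of smooth one-dimensional cutoffs with values in $[0,1]$. We take it to be supported in $U_Q$, equal to one within $\sigma_j/4$ of $Q$, and with derivatives of order $l$ bounded by $C_l\sigma_j^{-l}$. The sets $U_Q$ of one level have disjoint interiors, and $\chi_Q=1$ on $U_{Q'}$ for every child $Q'$ of $Q$.

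\begin{lemma}
\label{lem:stairs}
Let $H_0=1,H_1,\dots$ satisfy $b\le H_j/H_{j+1}\le b'$ with $b>2$ and $b\ge2^d$, and suppose $\sum_jH_j\sigma_j^{-r}<\infty$. There are constants $\eta,C>0$, and for each $J$ a smooth function $F_0$ on $[0,1]^d$, with the following property. Let $\xi_Q\in\{0,1\}$, where for $b=2^d$ we require $\xi_Q=0$ unless $Q\in\mathcal Q_J$. Then
\[
F_\xi=F_0+\eta\sum_{j=0}^JH_j\sum_{Q\in\mathcal Q_j}\xi_Q\chi_Q
\]
satisfies, for all $j\le J$:
\begin{enumerate}
\item $F_\xi\ge0$ and $\|F_\xi\|_{C^r}\le C$.
\item The oscillation of $F_\xi$ on $U_Q$ is at most $CH_j$ for $Q\in\mathcal Q_j$.
\item The image of Lebesgue measure under $F_\xi$ has density at most $C2^{-Jd}/H_J$. The image of its restriction to $[0,1]^d\setminus\Omega_j$ has density at most $C2^{-jd}/H_j$.
\item The preimage of any interval of length $H_j$ has measure at most $C2^{-jd}$.
\end{enumerate}
\end{lemma}

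\begin{proof}
\emph{Construction.} The \emph{collar} of an interval $I$ of level $j$ is the set of points whose distance from $I$ lies in $[\sigma_{j+1}/2,\sigma_j/2]$. For $j\le J$, choose a smooth nondecreasing function $S_I$ on $\R$, rising from $0$ to $1$, such that:
\begin{itemize}
\item $|S_I^{(l)}|\le C_l\sigma_j^{-l}$, and $S_I'=0$ at distance at least $3\sigma_j/4$ from $I$;
\item $S_I'\ge c/\sigma_j$ on the collar;
\item if $j<J$, then $S_I'=0$ within $\sigma_{j+1}/4$ of $I$, and if $j=J$, then $S_I'\ge c2^J$ on $U_I$.
\end{itemize}
Take the functions of one level to be translates of each other. Give $I$ the weight $a_I=H_j-2H_{j+1}$ if $j<J$, and $a_I=H_J$ if $j=J$. Then $a_I\asymp H_j$, and the weights of $I$ and its descendants sum to $H_j$. Define
\[
S=\sum_Ia_IS_I,\qquad F_0(x)=\sum_{i=1}^d2^{i-1}S(x_i).
\]

Since $r>1$, the terms of level $j$ in $F_\xi$ together have $C^r$ norm $O(H_j\sigma_j^{-r})$. This proves (a). If $I$ has level $j\ge1$, only the terms of its parent and the parent's descendants can vary on $U_I$. So $S$ oscillates there by at most $H_{j-1}\le b'H_j$. The cutoffs of levels below $j$ are constant on $U_Q$, and the others contribute at most $2\eta H_j$. This proves (b).

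At any point, at most one $\chi_Q$ has a nonzero gradient. If $\partial_i\chi_Q(x)\ne0$ and $Q\in\mathcal Q_j$, then $x_i$ lies in a collar of level $j$, where $S'\ge cH_j/\sigma_j$. So for small $\eta$,
\begin{equation}
\label{eq:mono}
\partial_iF_\xi(x)\ge S'(x_i)/2\ge0\qquad\text{for all $x$ and $i$.}
\end{equation}

\emph{Separation of values.} Let $I$ and $I+u$, with $u>0$, be siblings of level $j$, and let $y\in I$. Let $T$ be the sum of the terms of $S$ belonging to $I$ and its descendants. On the parent interval, $S$ equals a constant plus $T+T(\cdot-u)$. As $T(y+u)=H_j$ and $T(y-u)=0$, we get $S(y+u)-S(y)=H_j$.

Consequently, at the lower corner $x_Q$ of $Q\in\mathcal Q_j$,
\[
F_0(x_Q)=\text{const}+\sum_{l=1}^je_l(Q)H_l,
\]
where the digits $e_l(Q)\in\{0,\dots,2^d-1\}$ encode the address of $Q$. Put $\alpha=(2^d-1)/(b-1)\le1$, and note that $(b-1)\sum_{l<l'\le j}H_{l'}\le H_l-H_j$. If the addresses of $Q,Q'\in\mathcal Q_j$ first differ at level $l$, then
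\[
|F_0(x_Q)-F_0(x_{Q'})|\ge(1-\alpha)H_l+\alpha H_j\ge H_j.
\]
Passing to $F_\xi$ changes the difference by at most $2\eta H_l$, and by at most $\eta H_J$ when $\alpha=1$. For small $\eta$, the values $F_\xi(x_Q)$, $Q\in\mathcal Q_j$, are therefore $H_j/2$-separated. By (b), any interval of length $H_j$ meets only $O(1)$ of the sets $F_\xi(U_Q)$, $Q\in\mathcal Q_j$.

\emph{Density bounds.} Let $j<J$ and $Q\in\mathcal Q_j$. Every $x\in U_Q\setminus\Omega_{j+1}$ has a coordinate $x_i$ in a collar of level $j$, and there $\partial_iF_\xi\ge cH_j/\sigma_j$. By \eqref{eq:mono}, we may change variables along each line in direction $i$. Hence the image of Lebesgue measure on $U_Q\setminus\Omega_{j+1}$ has density at most
\[
C2^{-j(d-1)}\sigma_j/H_j\le C(j+1)^{-2}2^{-jd}/H_j.
\]
By the separation just proved, the same bound holds for $\Omega_j\setminus\Omega_{j+1}$. On $\Omega_J$ we have $\partial_1F_\xi\ge c2^JH_J$, and the same argument gives the bound $C2^{-Jd}/H_J$. Since $2^{-jd}/H_j$ is nondecreasing, summing over levels proves (c).

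For (d), the part of the preimage outside $\Omega_j$ is controlled by (c). The part inside lies in $O(1)$ sets $U_Q$ with $Q\in\mathcal Q_j$.
\end{proof}

\subsection{Proof of the lower bound in Theorem~\ref{thm:all}}

\begin{proof}
Let $\bar r=\max(r,k)$ and set
\[
M=\lceil n^{1/(2s\bar r+k)}\rceil,\qquad N=M^k,\qquad T=\lceil M^{\bar r-k}\rceil,\qquad h=\frac1{4NT}\asymp M^{-\bar r}.
\]
Divide $[0,1]^k$ into $N$ equal cubes $Q$, and let $Q^\circ$ be the concentric cube of half the side. Each of the $M$ ranges of $x_1$ is shared by $M^{k-1}$ cubes. Cut the middle half of that range into $TM^{k-1}$ intervals of length $2h$, and give $T$ of them to each of those cubes. Let $B_Q$ be the union of the left halves of the intervals given to $Q$, so that $|B_Q|=1/(4N)$.

Let $G$ give weight $1/2$ to the uniform distribution on $[0,1]^k$. For each $Q$, let it give weight $1/(2N)$ to the uniform distribution on $\{x\in Q^\circ:x_1\in B_Q\}$. Let $\tilde\chi_Q$ be rescaled copies of a smooth cutoff, supported in $Q$ and equal to one on $Q^\circ$. Define
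\[
\pi_\xi(x)=x_1+h\sum_Q\xi_Q\tilde\chi_Q(x),\qquad\xi_Q\in\{0,1\}.
\]
These rules have bounded $C^r$ norm and satisfy $\partial_1\pi_\xi=1+O(hM)=1+o(1)$. So they map each line in direction $x_1$ onto $[0,1]$, and their dose density under the uniform distribution is $1+o(1)$, uniformly. The component indexed by $Q$ is mapped to the uniform distribution on $B_Q+h\xi_Q$, and these sets are disjoint. Hence $G\in\Gall$ and $\pi_\xi\in\Pi(G)$.

Fix a smooth nonzero bump $0\le\psi\le1$ supported in $(0,1)$. On each interval given to $Q$, let $\psi_Q$ be a rescaled copy of $-\psi$ on the left half and of $\psi$ on the right half. Let $\psi_Q$ vanish elsewhere. As $\int\psi_Q=0$,
\[
\int\psi_Q(\pi_\xi)\,dG=\frac{2\xi_Q-1}{2N}\int\psi+o(1/N).
\]
Choosing $2\xi_Q-1=\theta_Q$ shows that $\Theta\ge c$. Lemma~\ref{lem:assouad} applies with $\nu=1/N$ and $\delta=h^s$, and gives $\mathcal R_n(\Gall)\ge ch^s\asymp n^{-s/(2s+k/\bar r)}$.
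\end{proof}

\subsection{Proof of the lower bounds in Theorem~\ref{thm:sm} and Theorem~\ref{thm:pos}(a), (b)}

\begin{proof}
The bound $cn^{-1/2}$ holds for uniform $G$ and every $r$. To see this, apply Lemma~\ref{lem:assouad} with $N=\nu=1$, $\delta=n^{-1/2}$ and $\psi_1(a)=a-1/2$, using the rules $x_1/2$ and $(1+x_1)/2$.

For the other bounds, apply Lemma~\ref{lem:stairs} with $d=k$, $b=2^k$ and
\[
H_j=2^{-jk}\quad\text{if }r<k,\qquad\quad H_j=2^{-jr}(j+1)^{-2r-2}\quad\text{if }r\ge k.
\]
Let $J$ be the smallest integer with $nH_J^{2s+1}\le1$. Put $h=H_J\asymp n^{-1/(2s+1)}$ and $w=2^{Jk}h\le1$. Define $\pi_\xi=F_\xi/C_2$ for $\xi\in\{0,1\}^{\mathcal Q_J}$, where the constant $C_2$ bounds every $F_\xi$.

The set $\bigcap_j\Omega_j$ is closed and has empty interior. So there are $p$ points outside it at which the vectors $\phi(x)$ are linearly independent. Let $g_0$ be a fixed smooth density that is positive near these points and vanishes on some $\Omega_{j_1}$. Let $G$ have density
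\[
g=w+(1-w)g_0.
\]
By Lemma~\ref{lem:stairs}(c), the dose density of $\pi_\xi$ is at most $Cw2^{-Jk}/h+C\le C$. Thus $G\in\Gsm$ and $\pi_\xi\in\Pi(G)$. If $r<k$, then $w=1$ and $G$ is uniform.

Let $\psi$ be a centered cardinal B-spline of degree larger than $s+1$. It satisfies $\sum_i\psi(a-i)=1$ and $\sum_ii\,\psi(a-i)=a$. Put $\psi_i=\psi(\cdot/h-i)$. For $Q\in\mathcal Q_J$, let $i_Q=\pi_0(x_Q)/h$ and
\[
c_{Qi}=\int_{U_Q}\big\{\psi_i(\pi_0+\eta h\chi_Q/C_2)-\psi_i(\pi_0)\big\}g.
\]
By Lemma~\ref{lem:stairs}(b), $c_{Qi}=0$ unless $|i-i_Q|\le C$. The two spline identities give
\[
\sum_i(i-i_Q)c_{Qi}=\frac\eta{C_2}\int\chi_Qg\ge cw2^{-Jk}=ch,
\]
so $\max_i|c_{Qi}|\ge ch$.

Keep the $N\le C2^{Jk}$ indices $i$ for which some $c_{Qi}$ is nonzero. Since $\int\psi_i(\pi_\xi)dG=\int\psi_i(\pi_0)dG+\sum_Q\xi_Qc_{Qi}$, we can optimize each $\xi_Q$ separately:
\[
\Theta\ge\sum_Q\E\Big(\sum_i\theta_ic_{Qi}\Big)_+\ge\frac12\sum_Q\max_i|c_{Qi}|\ge c2^{Jk}h.
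\]
Lemma~\ref{lem:assouad}, with $\nu=h$ and $\delta=h^s$, bounds the regret below by $c2^{Jk}h^{s+1}$. For $r<k$, this equals $ch^s$. For $r\ge k$, it equals $ch^{s+1-k/r}(J+1)^{-2k-2k/r}$, and $J\asymp\log n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pos}(c)}

\begin{proof}
Let $G$ be uniform. We show that the admissible dose densities have large Gaussian width, and then convert this width into regret.

\emph{Step 1: the rules.} Put $d=k-1$ and choose $r'$ with $\max(r,d)<r'<2d$. Apply Lemma~\ref{lem:stairs} with $H_j=2^{-jr'}$ and $b=2^{r'}>2^d$, so that all levels may be perturbed. Let $f(a)=\frac12a^{-1/2}\mathbb I\{0<a<1\}$. The density of $X_k^2+F_\xi(X_1,\dots,X_d)$ is
\[
f_\xi(a)=\int_{[0,1]^d}f(a-F_\xi(z))\,dz.
\]
Split the integral according to whether $a-F_\xi(z)$ lies in $(H_{j+1},H_j]$ for some $j<J$, or in $(0,H_J]$. Parts (d) and (c) of the lemma give
\[
f_\xi\le C\sum_{j\le J}2^{-jd}H_j^{-1/2}\le C,
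\]
because $r'<2d$. Hence $\pi_\xi=(x_k^2+F_\xi)/C_2$ belongs to $\Pi(G)$ for a suitable constant $C_2$.

\emph{Step 2: the width.} Let $\mathbb W$ be Gaussian white noise on $\R$. We claim that
\begin{equation}
\label{eq:width}
\E\max_\xi\mathbb W(f_\xi)\ge cJ-C.
\end{equation}
For $Q\in\mathcal Q_j$ and $y\in\R$, define
\[
V_Q(y)=\max_\xi\ \mathbb W\Big(\int_{U_Q}f(\cdot-y-F_\xi(z))\,dz\Big),
\]
where $\xi$ vanishes except on $Q$ and its descendants. White noise is stationary, so $v_Q=\E V_Q(y)$ does not depend on $y$.

Write $V_Q(0)=\max(T_0,T_1)$, where $T_e$ is the maximum subject to $\xi_Q=e$. The sets $U_{Q'}$ of the children $Q'$ have disjoint interiors, and $\chi_Q=1$ on them. So $T_e$ is a centered Gaussian variable plus $\sum_{Q'}V_{Q'}(e\eta H_j)$, where the sum is empty if $j=J$. It follows that
\begin{equation}
\label{eq:rec}
v_Q=\sum_{Q'}v_{Q'}+\tfrac12\E|T_1-T_0|.
\end{equation}

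All values of these $F_\xi$ on $U_Q$ lie in one interval $[y_0,y_0+C_3H_j]$. Suppose that $3C_3H_j<1$, which excludes only boundedly many levels. Let $u$ be the indicator of $[y_0+2C_3H_j,y_0+3C_3H_j]$, normalized in $L^2$. The function $\Phi(y)=\int f(a-y)u(a)da$ has derivative at least $c/H_j$ on $[y_0,y_0+C_3H_j]$.

Condition on the part of $\mathbb W$ orthogonal to $u$. Each $T_e$ is then a maximum of affine functions of the standard normal variable $\mathbb W(u)$, with slopes $\int_{U_Q}\Phi(F_\xi)$. If $\xi_Q=1$ and $\xi'_Q=0$, then
\[
F_\xi-F_{\xi'}\ge\eta\Big(H_j-\sum_{l>j}H_l\Big)\chi_Q\ge cH_j\chi_Q,
\]
because $b>2$. So every slope in $T_1$ exceeds every slope in $T_0$ by at least $c2^{-jd}$. Thus $T_1-T_0$ increases in $\mathbb W(u)$ at least at that rate, and $\E|T_1-T_0|\ge c2^{-jd}$. Each such level has $2^{jd}$ cubes, so iterating \eqref{eq:rec} proves \eqref{eq:width}.

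Choose $J'$ with $2^{J'}\asymp n^{1/(4s+2)}$, and take $J=\lfloor J'/(2d)\rfloor$. Let $q_{\pi,1}$ denote the dose density of $\pi$. Each $q_{\pi_\xi,1}$ is bounded, and it inherits from $f$ an $L^1$ modulus of continuity of order $1/2$. As in \eqref{eq:approx}, $\|q_{\pi_\xi,1}-K_{J'}q_{\pi_\xi,1}\|_2\le C2^{-J'/4}$. There are at most $\exp(C2^{Jd})$ choices of $\xi$, so projecting changes the expected maximum by at most $C2^{Jd/2-J'/4}\le C$. Rescaling the dose by $C_2$ multiplies the width by a constant. Therefore
\[
\mathcal W:=\E\sup_{\pi\in\Pi(G)}\mathbb W(K_{J'}q_{\pi,1})\ge c\log n.
\]

\emph{Step 3: the regret.} Use the prior $\beta_1=\kappa n^{-1/2}\sum_i\zeta_i\varphi_{J'i}$, where $\zeta$ is a standard normal vector and $\kappa\le1$. Then $\|\beta_1\|_{C^s}\le Cn^{-1/4}\max_i|\zeta_i|$, and regret is at most $2\|\beta_1\|_\infty$. By Gaussian tail bounds, the event $\|\beta_1\|_{C^s}>L$ contributes $o(n^{-1/2})$ to the Bayes regret. The best value has expectation $\kappa n^{-1/2}\mathcal W$.

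Let $\varphi=(\varphi_{J'i})_i$ and $B=\kappa^2n^{-1}\sum_{l=1}^n\varphi(A_l)\varphi(A_l)^\top$. Given the design, the posterior mean $\hat\zeta$ is centered Gaussian with covariance $B(I+B)^{-1}$, which is dominated by both $B$ and $I$. With probability tending to one, each dyadic interval of length $2^{-J'}$ contains at most $2n2^{-J'}$ doses, and then $B\preceq C\kappa^2I$.

The function $z\mapsto\sup_\pi\sum_iz_i\langle\varphi_{J'i},q_{\pi,1}\rangle$ is convex and positively homogeneous. By Jensen's inequality, its expectation under a centered Gaussian distribution increases with the covariance. Every learner therefore satisfies
\[
\E\mu(\hat\pi)\le\kappa n^{-1/2}\,\E\sup_{\pi\in\Pi(G)}\sum_i\hat\zeta_i\langle\varphi_{J'i},q_{\pi,1}\rangle\le\{C\kappa+o(1)\}\,\kappa n^{-1/2}\mathcal W.
\]
For a small fixed $\kappa$, the minimax regret is at least $\kappa n^{-1/2}\mathcal W/2-o(n^{-1/2})\ge cn^{-1/2}\log n$.
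\end{proof}

\end{document}
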